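# V-statistics on network-structured data: which kernels can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a networked sample can be estimated as accurately as from $\nu^*$ independent points, where $\nu^*$ is the fractional matching number of the network. For kernels of larger degree, the known guarantees need many disjoint examples, and a hypergraph with large $\nu^*$ may have none. We determine when $\nu^*$ is still the sample size. If a bounded kernel has finite slicewise VC dimension, a weighted V-statistic satisfies Hoeffding's inequality and Hoeffding's projection theorem with sample size $\nu^*$ on every hypergraph, whatever the size of its edges. If a symmetric kernel with finitely many values has infinite slicewise VC dimension, no estimator is uniformly consistent as $\nu^*\to\infty$. For kernels of degree two and dimension $D$, the worst-case minimax error is $1/\sqrt{\nu^*}+D/\nu^*$, up to logarithmic factors.

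## 1. Introduction

In network-structured data, each example is built from several objects, and examples that share an object are dependent. Such data are described by a hypergraph whose vertices are the objects and whose edges are the examples. Wang, Guo and Ramon (2014) showed that a suitably weighted sample mean concentrates like an average of $\nu^*$ independent points. Their bound does not depend on the number of objects in an example. This is its main advantage: if edges have at most $k$ vertices, then a maximal matching already contains $\nu^*/k$ independent examples.

Many quantities, such as Kendall's $\tau$, compare $d\ge2$ examples at a time. Wang, Pelekis and Ramon (2014) estimate them by weighted U-statistics over tuples of disjoint edges. Their sample size is the value $s'$ of a linear program that packs such tuples. When $\nu^*\ge d^2k$, product weights give $s'\ge\nu^*/(2d)$. In general, however, $s'$ can be zero while $\nu^*$ is arbitrarily large. The authors propose V-statistics, which also use overlapping tuples, as future work. The difficulty is that the overlapping terms need not be a small fraction of the sum. Every term may be biased.

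We show that a combinatorial property of the kernel decides whether this bias vanishes. For symmetric kernels with finitely many values there are only two cases. Either the V-statistic has error of order $1/\sqrt{\nu^*}$ on every network, or there are networks with arbitrarily large $\nu^*$ on which every estimator has constant error. The first case includes the usual rank correlations and all other kernels defined by finitely many polynomial inequalities.

There are several related lines of work on dependent data. Janson (2004) and Gavinsky et al. (2015) give tail bounds for sums. Maurer (2022) and Ke (2026) treat incomplete U-statistics whose arguments are independent. Le Minh et al. (2023) give a Hoeffding decomposition for exchangeable bipartite arrays, and Shen et al. (2019) study V-statistics of weakly dependent sequences. None of these results controls the bias when examples overlap in arbitrarily many objects.

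The property that we need, finite slicewise VC dimension, comes from hypergraph regularity (Chernikov and Towsner, 2020; Terry, 2024; Gishboliner et al., 2025). Closely related dimensions govern uniform convergence over *classes* of kernels on independent points (Livni and Mansour, 2019; Coregliano and Malliaris, 2024). There a single kernel can always be estimated. On networks, the dimension already decides that question.

Section 2 gives the model and the characterization. Section 3 proves the concentration inequality, and Section 4 proves the projection theorem and bounds the mean squared error. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Preliminaries

A *network* is a finite hypergraph $G=(\mathcal V,E)$ with at least one edge and no empty edge. The vertices carry independent features $\omega=(\omega_v)_{v\in\mathcal V}$. A *$G$-networked sample* is a family
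$$Y_e=F_e(\omega_v:v\in e),\qquad e\in E,$$
of random elements of a space $\mathcal Y$, all with the same law $P$. The sample is *homogeneous* if $G$ is $k$-partite for some $k$, the features in each part are identically distributed, and all $F_e$ are equal. An estimator knows $G$ and observes $(Y_e)$. The features, their laws and the maps $F_e$ are unknown.

All spaces are standard Borel and all maps are measurable. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

A *kernel of degree $d$* is a function $h:\mathcal Y^d\to[0,1]$. Writing $\langle h,Q\rangle=\int h\,dQ$, we wish to estimate $\mu(h)=\langle h,P^{\otimes d}\rangle$.

For a real number $n\ge1$, a probability vector $w$ on $E$ is *$n$-spread* if $\sum_{e\ni v}w_e\le1/n$ for every vertex $v$. The largest possible $n$ is the fractional matching number $\nu^*=\nu^*(G)$. An optimal $w$ is found by a linear program with $|E|$ variables. Set $\widehat P=\sum_ew_e\delta_{Y_e}$ and define the *weighted V-statistic*
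$$V(h)=\langle h,\widehat P^{\otimes d}\rangle=\sum_{e_1,\dots,e_d}w_{e_1}\cdots w_{e_d}\,h(Y_{e_1},\dots,Y_{e_d}).$$

**Definition 1 (slicewise VC dimension)** *A slice of a $\{0,1\}$-valued kernel is a function $g(a,b)$ obtained by fixing all but two of its arguments, the remaining two being taken in either order. The dimension $\operatorname{svc}(h)$ is the supremum, over all slices, of the VC dimension of the family $\{g(a,\cdot):a\in\mathcal Y\}$. For a general kernel, $\operatorname{svc}(h)=\sup_t\operatorname{svc}(I\{h>t\})$. For $d=1$ it is zero.*

For $d\ge3$, finiteness of $\operatorname{svc}(h)$ does not imply that the family $\{h(\cdot,y_2,\dots,y_d)\}$ has finite VC dimension. An example is $h(x,y,z)=I\{y=z\in x\}$, with $x$ a finite set of integers and $y,z$ integers.

**Example 1** *Let the vertices be the lines of the affine plane over a field with $q$ elements. For each point, form the edge consisting of the lines through it. This network is $(q+1)$-partite and has $\nu^*=q$. Any two edges meet, so there is no U-statistic over disjoint edges.*

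*Suppose that each $Y_e$ is a pair of ratings. Kendall's $\tau$ corresponds to the kernel*
$$h\big((a,b),(a',b')\big)=\tfrac12+\tfrac12\operatorname{sign}\big((a-a')(b-b')\big).$$
*With one argument fixed, its level sets are unions of two quadrants or complements of such unions. Hence $\operatorname{svc}(h)$ is finite, and the results below estimate $\tau$ with error $O(q^{-1/2})$.* □

We study three questions.

- How likely is $V(h)$ to deviate from $\mu(h)$?
- How does its mean squared error compare with that for independent data?
- When can any estimator do better?

For the last one, let
$$R(G,h)=\inf_T\ \sup\ \mathbb E|T-\mu(h)|,$$
where $T$ ranges over all estimators and the supremum is over all $G$-networked samples. Our main result is the following.

**Theorem 2** *Let $h$ be a symmetric, nonconstant kernel of degree $d\ge2$ with finitely many values.*

*(a) If $\operatorname{svc}(h)=D<\infty$, then for every network $G$,*
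$$\frac{c_h}{\sqrt{\nu^*(G)}}\le R(G,h)\le C_d\sqrt{\frac D{\nu^*(G)}},$$
*and the weighted V-statistic attains the upper bound.*

*(b) If $\operatorname{svc}(h)=\infty$, then there are networks with arbitrarily large $\nu^*$ for which $R(G,h)\ge c_h$. This holds even if only homogeneous samples are allowed.*

We use the following standard facts (see Vershynin, 2018, Section 8.3). Let $\mathcal T$ be a family of subsets of $[m]=\{1,\dots,m\}$ with VC dimension at most $D$, where $D\ge1$. Sauer's lemma gives $|\mathcal T|\le(m+1)^D$, and $|\mathcal T|\le(em/D)^D$ if $m\ge D$. For independent uniform signs $\varepsilon_l$,
$$\mathbb E\max_{T\in\mathcal T}\Big|\sum_{l\in T}\varepsilon_l\Big|\le C\sqrt{Dm}.\tag{1}$$
Sauer's lemma also shows that a fixed Boolean combination of two families of dimension at most $D$ has dimension at most $10D$.

Call $Z$ *$\sigma$-subgaussian* if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By Hölder's inequality, the parameters $\sigma$ add under arbitrary dependent sums. The next lemma is the known case of degree one (Wang, Guo and Ramon, 2014).

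**Lemma 3** *Let $\pi$ be a law on subsets of $\mathcal V$ with $\pi\{S:v\in S\}\le q$ for all $v$. Let $f_S$ be bounded functions of $\omega_S$, and put $Z=\sum_S\pi(S)(f_S-\mathbb Ef_S)$. Then $\mathbb EZ^2\le q\sum_S\pi(S)\operatorname{var}f_S$. If all $f_S$ take values in $[0,1]$, then $Z$ is $(\sqrt q/2)$-subgaussian.*

**Proof** The empty set contributes nothing, and the remaining numbers $\pi(S)/q$ form a fractional matching. The generalized Hölder inequality of Finner (1992) gives
$$\log\mathbb Ee^{\lambda Z}\le\sum_S\frac{\pi(S)}q\log\mathbb Ee^{\lambda q(f_S-\mathbb Ef_S)}.$$
Expanding at $\lambda=0$ gives the first claim, and Hoeffding's lemma gives the second. ∎

## 3. Concentration inequalities: a thinning method

In this section we prove an analogue of the inequality of Hoeffding (1963). It implies the upper bound in Theorem 2(a). The kernel need not be symmetric.

**Theorem 4** *Let $h$ have degree $d\ge1$ and $\operatorname{svc}(h)\le D$, where $D\ge1$. Let $w$ be $n$-spread, and put $b=Cd^{5/2}\sqrt{D/n}$. Then, for all $t>0$,*
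$$\Pr\big[|V(h)-\mu(h)|\ge b+t\big]\le2\exp\Big(-\frac{nt^2}{6d^2}\Big).\tag{2}$$
*Moreover, with $u=D\log(en)/n$,*
$$\mathbb E|V(h)-\mu(h)|\le C_d\big(\sqrt{\mu(h)\,u}+u\big).\tag{3}$$

The idea is to let the arguments of $h$ take turns replacing part of the shared features by private copies. The cost of a turn is determined by how much the arguments still read of the shared features. The costs therefore decrease geometrically.

**Definition 5 (probe)** *A probe consists of a random seed $\xi$ independent of $\omega$, a set $S(\xi)\subseteq\mathcal V$, and an output $y(\xi,\omega)\in\mathcal Y$ that, for each fixed $\xi$, depends only on $\omega_{S(\xi)}$. Its load is $\max_v\Pr[v\in S(\xi)]$. Its law is the law of its output.*

Given $d$ probes with independent seeds, their *value* is the function
$$W(\omega)=\mathbb E[h(y_1,\dots,y_d)\mid\omega].$$
If each seed is an edge $e$ drawn from $w$, with set $e$ and output $Y_e$, then the loads are at most $1/n$ and $W=V(h)$.

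**Lemma 6** *Let $h$ be $\{0,1\}$-valued with $\operatorname{svc}(h)\le D$. Consider $d$ probes with independent seeds, loads at most $q\le1$, and value $W$. Any one of them can be replaced by a probe with the same law and load at most $q/2$, keeping the seeds independent, so that the following holds. If $W'$ is the new value, there are $[0,1]$-valued functions $W=H_1,H_2,\dots,H_{d+1}=W'$ of $\omega$ such that:*

*(i) $H_1-H_2$ is $(\sqrt q/2)$-subgaussian, and $\mathbb E(H_1-H_2)^2\le q\,\mathbb EH_1$;*

*(ii) for $2\le t\le d$, we have $|H_t-H_{t+1}|\le C\sqrt{dDq}$ for every $\omega$, and*
$$\big(\mathbb E|H_t-H_{t+1}|\big)^2\le12\,dDq\log(3/q)\;\mathbb E(H_t+H_{t+1}).$$

**Proof** We replace the first probe. Write $\xi_t$ and $S_t$ for the seeds and sets. Let $\omega'$ be an independent copy of $\omega$. For $B\subseteq\mathcal V$, let $x(B)$ be the output of the first probe when it reads $\omega$ on $B$ and $\omega'$ outside $B$.

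Put $m=\lceil1/(dq)\rceil$. For $2\le t\le d$ and $2\le l\le m$, take an independent copy $\xi_t^l$ of $\xi_t$ and an independent uniform sign $\varepsilon_t^l$. Set
$$A_t=\bigcup_{l\ge2:\ \varepsilon_t^l=1}S_t(\xi_t^l),\qquad A=A_2\cup\dots\cup A_d.$$
Then $\Pr[v\in A]\le(d-1)(m-1)q/2\le1/2$ for each $v$.

The new probe has seed $(\xi_1,A,\omega')$, set $S_1\cap A$ and output $x(A)$. Its law is unchanged, its load is at most $q/2$, and its seed is independent of $\xi_2,\dots,\xi_d$. Define
$$H_t=\mathbb E\big[h\big(x(A\cup S_t\cup\dots\cup S_d),y_2,\dots,y_d\big)\,\big|\,\omega\big],\qquad2\le t\le d+1.$$
For $t=d+1$ the set is just $A$, so $H_{d+1}=W'$.

*Proof of (i).* Fix $A$ and $\xi_2,\dots,\xi_d$, let $B=A\cup S_2\cup\dots\cup S_d$, and fix $\omega_B$. This fixes $y_2,\dots,y_d$. Let $\pi$ be the law of $S_1$. Let $f_S$ be the average of $h(y_1(\xi_1,\omega),y_2,\dots,y_d)$ over $\xi_1$, conditionally on $S_1=S$. It is a $[0,1]$-valued function of $\omega_{S\setminus B}$.

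The difference $H_1-H_2$ is the average, over $A,\xi_2,\dots,\xi_d$, of
$$\sum_S\pi(S)\big(f_S-\mathbb E[f_S\mid\omega_B]\big).$$
Apply Lemma 3 conditionally, using $f_S^2\le f_S$ for the variance bound. Jensen's inequality then gives (i).

*Proof of (ii).* Fix $t$ and $\omega$. Put $\xi_t^1=\xi_t$, draw one more independent sign $\varepsilon_t^1$, and abbreviate $\varepsilon_l=\varepsilon_t^l$. Let
$$a=x\Big(\bigcup_{1\le l\le m:\ \varepsilon_l=1}S_t(\xi_t^l)\ \cup\ \bigcup_{s\ne t}A_s\ \cup\ \bigcup_{s>t}S_s\Big),\qquad b_l=y_t(\xi_t^l,\omega).$$
Let $g$ be the slice of $h$ in positions $1$ and $t$, with the other arguments equal to $y_s$. Set $T=\{l\in[m]:g(a,b_l)=1\}$. By construction,
$$H_t=\Pr[1\in T\mid\omega,\varepsilon_1=1],\qquad H_{t+1}=\Pr[1\in T\mid\omega,\varepsilon_1=-1].$$
The pairs $(\xi_t^l,\varepsilon_l)$ are i.i.d., the point $a$ is a symmetric function of them, and $g$ does not depend on them. Hence
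$$H_t-H_{t+1}=\frac2m\,\mathbb E\Big[\sum_{l\in T}\varepsilon_l\,\Big|\,\omega\Big],\qquad H_t+H_{t+1}=\frac2m\,\mathbb E\big[|T|\,\big|\,\omega\big].\tag{4}$$

Condition on everything except $\varepsilon_1,\dots,\varepsilon_m$. The slice $g$ and the points $b_l$ are then fixed, and only $a$ varies. Thus $T$ ranges over a fixed family $\mathcal T$ of VC dimension at most $D$. By (1) and (4),
$$|H_t-H_{t+1}|\le C\sqrt{D/m}\le C\sqrt{dDq}.$$

For the second bound, put $X_U=|U|^{-1/2}\sum_{l\in U}\varepsilon_l$, with $X_\emptyset=0$. Each $X_U$ is $1$-subgaussian, so $\mathbb Ee^{X_U^2/4}\le\sqrt2$. Jensen's inequality and Sauer's lemma give
$$\mathbb E\max_{U\in\mathcal T}X_U^2\le4\log\big(\sqrt2\,|\mathcal T|\big)\le6D\log(m+1).$$
By (4) and the Cauchy–Schwarz inequality,
$$\big(\mathbb E|H_t-H_{t+1}|\big)^2\le\frac4{m^2}\,\mathbb E|T|\cdot6D\log(m+1)=\frac{12D\log(m+1)}m\,\mathbb E(H_t+H_{t+1}).$$
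Finally, $1/m\le dq$ and $m+1\le3/q$. ∎

**Proof of Theorem 4** First suppose that $h$ is $\{0,1\}$-valued, and write $\mu=\mu(h)$. Start from the probes with value $W_0=V(h)$. In round $r=0,1,\dots$, apply Lemma 6 to each of the $d$ probes in turn, with $q=q_r=2^{-r}/n$. Call the resulting value $W_{r+1}$. Every probe keeps the law $P$.

We claim that $W_r\to\mu$ uniformly in $\omega$. Before round $r$, all $d$ sets are empty except with probability at most $d|\mathcal V|q_r$. When they are empty, feeding each probe its own independent copy of $\omega$ changes no output. After this substitution the outputs are independent with law $P$. Thus $|W_r-\mu|\le d|\mathcal V|q_r$.

It follows that $V(h)-\mu$ is the sum of all the increments in Lemma 6. The increments of type (ii) have total absolute value at most
$$\sum_rd^2C\sqrt{dDq_r}\le b.$$
The subgaussian parameters of the increments of type (i) add up to
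$$\sum_r\frac{d\sqrt{q_r}}2=\frac d{(2-\sqrt2)\sqrt n}\le d\sqrt{\frac3n}.$$
Passing to the limit from finitely many rounds, we obtain
$$\mathbb Ee^{\lambda(V(h)-\mu)}\le\exp\Big(|\lambda|b+\frac{3d^2\lambda^2}{2n}\Big).\tag{5}$$

Next, let $\beta\le1$ be the supremum of $\mathbb EH$ over all functions $H$ in this chain. By Lemma 6, the $L^1$ norms of the increments add up to at most
$$C_d\sum_r\sqrt{\beta Dq_r\log(3/q_r)}\le C_d\sqrt{\beta u}.$$
Every function in the chain is therefore within this $L^1$ distance of $\mu$. Hence $\beta\le\mu+C_d\sqrt{\beta u}$, so $\beta\le2\mu+C_d^2u$. This proves (3).

For a general kernel, write $h=\int_0^1I\{h>t\}\,dt$. Both (3) and (5) pass to this average by Jensen's inequality. Markov's inequality applied to (5) gives (2). ∎

## 4. Hoeffding's decomposition

In this section $h$ is symmetric and $d\ge2$. Define
$$h_1(y)=\langle h(y,\cdot),P^{\otimes(d-1)}\rangle,\qquad\zeta=\operatorname{var}h_1(Y_e),\qquad L(h)=d\sum_ew_e\big(h_1(Y_e)-\mu(h)\big).$$
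For independent data, $L(h)$ is the leading term of the error (Hoeffding, 1948). The classical proof uses the orthogonality of the higher terms, which fails when edges overlap. The conclusion nevertheless holds on every network.

**Theorem 7** *If $\operatorname{svc}(h)\le D$, where $D\ge1$, and $w$ is $n$-spread, then*
$$\mathbb E\big|V(h)-\mu(h)-L(h)\big|\le C_d\sqrt{\frac Dn}\,\Big(\frac{D^{2d-3}}n\Big)^{1/(8d-14)}\log(en).$$
*For $d=2$ the right-hand side is $CD\log(en)/n$.*

**Corollary 8** *For fixed $d$ and $D$, as $n\to\infty$,*
$$\mathbb E\big(V(h)-\mu(h)\big)^2\le\frac{d^2\zeta+o(1)}n,$$
*uniformly over kernels, networks and samples. Equality holds for $n$ independent examples with equal weights.*

**Proof** Let $X=\sqrt n\,(V(h)-\mu(h)-L(h))$. Theorem 7 gives $\mathbb E|X|\to0$, while $\mathbb EX^4$ is bounded by Theorem 4 and Lemma 3. Hence $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}\to0$. Lemma 3 gives $\mathbb EL(h)^2\le d^2\zeta/n$, with equality in the independent case. ∎

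To first order, every network is thus at least as good as $\nu^*$ independent points, with the same constant. We prove Theorem 7 by treating finite spaces first and then approximating.

**Lemma 9** *If $\mathcal Y$ has at most $K$ points, where $K\ge2$, then*
$$\mathbb E|V(h)-\mu(h)-L(h)|\le C_d\frac{\log K}n.$$

**Proof** Put $\kappa=(\log K)/n$. We may assume $\kappa\le1$. Number the vertices $1,\dots,N$ and let $\mathcal F_v=\sigma(\omega_1,\dots,\omega_v)$. Let $M_v^e$ be the conditional law of $Y_e$ given $\mathcal F_v$. Then $M_v=\sum_ew_eM_v^e$ is a martingale with $M_0=P$ and $M_N=\widehat P$. Write $\Delta_v=M_v-M_{v-1}$.

Only edges containing $v$ contribute to $\Delta_v$, so the Cauchy–Schwarz inequality gives
$$\|\Delta_v\|_1^2\le\frac1n\sum_ew_e\|M_v^e-M_{v-1}^e\|_1^2.$$
By Pinsker's inequality, with $\operatorname{Ent}$ denoting Shannon entropy,
$$\mathbb E\big[\|M_v^e-M_{v-1}^e\|_1^2\mid\mathcal F_{v-1}\big]\le2\,\mathbb E\big[\operatorname{Ent}(M_{v-1}^e)-\operatorname{Ent}(M_v^e)\mid\mathcal F_{v-1}\big].$$
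The entropies telescope. Thus, for $0\le v\le N$,
$$\mathbb E\Big[\sum_{j>v}\|\Delta_j\|_1^2\,\Big|\,\mathcal F_v\Big]\le2\kappa.\tag{6}$$

For any kernel $f$ of degree $j\le d$, Taylor's formula splits $\langle f,M_v^{\otimes j}\rangle-\langle f,M_{v-1}^{\otimes j}\rangle$ into two parts. One is linear in $\Delta_v$ and is a martingale difference. The other has absolute value at most $d^2\|\Delta_v\|_1^2/2$.

Let $g_v(y)=\langle h(y,\cdot),M_v^{\otimes(d-1)}\rangle$, so that $g_0=h_1$. Taking $f=h$ gives
$$V(h)-\mu(h)-L(h)=d\sum_v\langle g_{v-1}-g_0,\Delta_v\rangle+\rho,\qquad\mathbb E|\rho|\le d^2\kappa.\tag{7}$$

Set $\Gamma_v=\max_y|g_v(y)-g_0(y)|$. Each $g_N(y)$ is a V-statistic of degree $d-1$ whose kernel has slicewise dimension at most $\log_2K$. By (2) and a union bound over $y$, we have $\mathbb E\Gamma_N^2\le C_d\kappa$.

Taking $f=h(y,\cdot)$ and using (6) gives $|g_v(y)-\mathbb E[g_N(y)\mid\mathcal F_v]|\le d^2\kappa$. Hence $\Gamma_v\le\mathbb E[\Gamma_N\mid\mathcal F_v]+d^2\kappa$. Doob's inequality yields $\mathbb E\max_v\Gamma_v^2\le C_d\kappa$.

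The inequality of Davis (1970) states that $\mathbb E|\sum_vZ_v|\le C\,\mathbb E(\sum_vZ_v^2)^{1/2}$ for martingale differences $Z_v$. The sum in (7) therefore has $L^1$ norm at most
$$C\,\Big(\mathbb E\max_v\Gamma_v^2\Big)^{1/2}\Big(\mathbb E\sum_v\|\Delta_v\|_1^2\Big)^{1/2}\le C_d\kappa.\qquad∎$$

The next lemma is a form of the single-exponential partition theorem of Gishboliner et al. (2025). To track the parameters, we include a proof based on the coordinatewise sampling argument of Livni and Mansour (2019).

**Lemma 10** *Let $h$ be $\{0,1\}$-valued with $\operatorname{svc}(h)\le D$, and let $0<\eta\le1$. There is a partition of $\mathcal Y$ into at most $K$ cells, with*
$$\log K\le C_dD^{d-1}\eta^{-(2d-4)}\log(e/\eta),$$
*such that $\langle|h(y,\cdot)-h(y',\cdot)|,P^{\otimes(d-1)}\rangle\le\eta$ whenever $y$ and $y'$ lie in the same cell.*

**Proof** Let $P_2,\dots,P_d$ be the empirical measures of independent i.i.d. samples of size $m$ from $P$. Put $f_{y,y'}=|h(y,\cdot)-h(y',\cdot)|$. With all but one coordinate fixed, these functions form a family of VC dimension at most $10D$.

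Replace $P$ by $P_t$ one coordinate at a time. At step $t$, the other coordinates are integrated against measures independent of $P_t$. Symmetrization and (1) therefore give
$$\mathbb E\sup_{y,y'}\big|\langle f_{y,y'},P^{\otimes(d-1)}-P_2\otimes\dots\otimes P_d\rangle\big|\le Cd\sqrt{D/m}.$$
The suprema involved are universally measurable.

Choose $m=\lceil C^2d^2D/\eta^2\rceil\ge D$, and fix samples for which the supremum is at most $\eta$. Put $y$ and $y'$ in the same cell if $h(y,\cdot)$ and $h(y',\cdot)$ agree on the product of the samples. This grid consists of $m^{d-2}$ parallel lines, and each line carries at most $(em/D)^D$ patterns. Thus $\log K\le Dm^{d-2}\log(em/D)$. ∎

**Proof of Theorem 7** The maps $V,\mu,L$ are linear in $h$. By integrating over level sets, we may assume that $h$ is $\{0,1\}$-valued. Put
$$\eta=(D^{2d-3}/n)^{1/(4d-7)}.$$
The desired bound is $C_d\sqrt{D\eta/n}\,\log(en)$. If $\eta>1$, it follows from Theorem 4 and Lemma 3. Otherwise, take the partition of Lemma 10 and discard its cells of probability zero.

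Let $T_1,\dots,T_d$ be independent random maps, also independent of the data. Each map chooses a point in every cell, according to $P$ conditioned on that cell, and sends the whole cell to that point. Define
$$h^T(y_1,\dots,y_d)=h(T_1y_1,\dots,T_dy_d),\qquad\tilde h=\mathbb E_Th^T.$$
The kernel $\tilde h$ is symmetric and depends only on the cells. It satisfies $\mu(\tilde h)=\mu(h)$ and $|\tilde h_1-h_1|\le\eta$. Changing one argument at a time also shows that $\mathbb E_T\,\mu(|h-h^T|)\le d\eta$.

The positive and negative parts $g_\pm^T$ of $h-h^T$ have slicewise dimension at most $10D$. Moreover,
$$V(h)-V(\tilde h)=\mathbb E_T\big[V(g_+^T)-\mu(g_+^T)-V(g_-^T)+\mu(g_-^T)\big].$$
By (3), this has $L^1$ norm at most $C_d(\sqrt{\eta u}+u)$. Lemma 3 gives $\mathbb E|L(h)-L(\tilde h)|\le d\eta/\sqrt n$. Applying Lemma 9 to $\tilde h$, we conclude that
$$\mathbb E|V(h)-\mu(h)-L(h)|\le C_d\Big(\sqrt{\eta u}+u+\frac\eta{\sqrt n}+\frac{D^{d-1}\log(e/\eta)}{\eta^{2d-4}\,n}\Big).$$
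Our choice of $\eta$ gives $D/n\le\eta\le1$ and $D^{d-1}/(\eta^{2d-4}n)=\sqrt{D\eta/n}$. Each of the four terms is therefore at most $\sqrt{D\eta/n}\,\log(en)$. ∎

## 5. Lower bounds for arbitrary estimators

Fix a symmetric kernel $h$ and write $\theta(Q)=\langle h,Q^{\otimes d}\rangle$. We use the polarization identity
$$d!\,\langle h,Q_1\otimes\dots\otimes Q_d\rangle=\sum_{\emptyset\ne J\subseteq[d]}(-1)^{d-|J|}|J|^d\,\theta(Q_J),\qquad Q_J=\frac1{|J|}\sum_{s\in J}Q_s.\tag{8}$$
The first lemma completes the proof of Theorem 2(a).

**Lemma 11** *If $h$ is nonconstant, then $R(G,h)\ge c_h/\sqrt{\nu^*(G)}$ for every network $G$.*

**Proof** By (8) applied to point masses, there are laws $P_0,P_1$ with $\theta(P_0)\ne\theta(P_1)$. By linear programming duality, there are numbers $z_v\ge0$ with $\sum_vz_v=\nu^*$ and $z(e):=\sum_{v\in e}z_v\ge1$ for every edge.

For a real parameter $\tau$, let vertex $v$ carry a variable $\gamma_v\sim N(\tau\sqrt{z_v},1)$. Give each edge private randomness, stored in a separate coordinate of one of its vertices and including a standard normal variable $\gamma_e$. Then
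$$Z_e=\frac1{z(e)}\sum_{v\in e}\sqrt{z_v}\,\gamma_v+\sqrt{1-\frac1{z(e)}}\;\gamma_e$$
has law $N(\tau,1)$ for every $e$. Draw $Y_e$ from $P_1$ if $Z_e>0$, and from $P_0$ otherwise.

With $\Phi$ the standard normal distribution function, the target is
$$\psi(\tau)=\theta\big((1-\Phi(\tau))P_0+\Phi(\tau)P_1\big).$$
This function is smooth, nonconstant and independent of $G$. Hence $|\psi'|\ge c_h$ on some interval $[\tau_0,\tau_0+\delta]$ with $0<\delta\le1$.

The laws of the features at $\tau_0$ and at $\tau_0+\delta/\sqrt{\nu^*}$ have relative entropy $\delta^2/2$, so their total variation distance is at most $1/2$. Le Cam's two-point bound gives $R(G,h)\ge c_h\delta/(4\sqrt{\nu^*})$. ∎

For the remaining bounds, we construct a network on which dependence imitates independent sampling from a different law.

Let $N\ge m\ge2$. Call a coloring $\chi:[N]\to[m]$ *balanced* if it uses each color at most $2N/m$ times. The network $G_{m,N}$ has one part $\{(\chi,j):j\in[m]\}$ for each balanced coloring $\chi$, and one further part $[N]$ of private vertices. Its edges are
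$$e_i=\{i\}\cup\{(\chi,\chi(i)):\chi\text{ balanced}\},\qquad i\in[N].$$
Equal weights are $(m/2)$-spread, so $\nu^*(G_{m,N})\ge m/2$.

**Lemma 12** *Let $\Pi$ be a Poisson process on $[0,1]$ with intensity $\lambda$. Let $\Pi'$ keep each point of $\Pi$ independently with probability $1/m$. Let $\varphi$ be a randomized map from finite subsets of $[0,1]$ to $\mathcal Y$. Write $P_\Pi$ for the law of $\varphi(\Pi')$ given $\Pi$, and $P=\mathbb EP_\Pi$. Then*
$$\liminf_{N\to\infty}R(G_{m,N},h)\ge\tfrac12\,\mathbb E|\theta(P_\Pi)-\theta(P)|,$$
*even if only homogeneous samples are allowed.*

**Proof** Let $k$ be the number of balanced colorings. Place independent Poisson processes of intensity $\lambda/(km)$ on the vertices $(\chi,j)$. Let $Y_{e_i}$ be $\varphi$ applied to the union of the processes on $e_i$, with the private vertex supplying the randomization. This sample is homogeneous. Each union is Poisson with intensity $\lambda/m$, so the common law is $P$.

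Equivalently, generate $\Pi$ and assign each of its points to an independent uniform vertex $(\chi,j)$. Suppose that $\chi$ were uniform over *all* colorings. Each point would then reach the $N$ edges independently with probability $1/m$, and the sample would be i.i.d. from $P_\Pi$ given $\Pi$. The laws of the two samples differ in total variation by at most
$$\delta_N=\lambda\Pr[\text{a uniform coloring is not balanced}],$$
which tends to zero.

For each fixed $\Pi$, an i.i.d. sample from $P_\Pi$ is itself a homogeneous sample on $G_{m,N}$, using only the private vertices. We may assume that an estimator $T$ takes values in $[0,1]$. Since
$$|T-\theta(P)|+|T-\theta(P_\Pi)|\ge|\theta(P_\Pi)-\theta(P)|,$$
its error on the dependent sample and its average error on the i.i.d. samples add up to at least $\mathbb E|\theta(P_\Pi)-\theta(P)|-\delta_N$. ∎

**Proof of Theorem 2(b)** Let $\gamma$ be the smallest gap between two values of $h$. Given $m$, choose $\lambda$ and then an integer $M$ so that
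$$e^{-\lambda/m^2}\le\gamma/4,\qquad(\lambda/m)^2/M\le\gamma/4.$$
Some slice of some level set $\{h>a\}$ shatters $2^M$ points. Index these points by the subsets of $[M]$. We obtain $z_3,\dots,z_d\in\mathcal Y$ and maps $\alpha,\beta$ from subsets of $[M]$ to $\mathcal Y$ such that
$$h\big(\alpha(B),\beta(B'),z_3,\dots,z_d\big)>a\iff B\cap B'\ne\emptyset.$$

Divide $[0,1]$ into $M$ equal intervals, and let $B\subseteq[M]$ record those hit by $\Pi'$. Let $Q_1^\Pi$ and $Q_2^\Pi$ be the laws of $\alpha(B)$ and $\beta(B)$ given $\Pi$. Put $Q_s^\Pi=\delta_{z_s}$ for $s\ge3$, and $Q_s=\mathbb EQ_s^\Pi$ for all $s$.

Two conditionally independent thinnings of the same $\Pi$ share a point with probability $1-e^{-\lambda/m^2}$. Thinnings of two independent copies of $\Pi$ hit a common interval with probability at most $(\lambda/m)^2/M$. The values of $h$ above $a$ exceed its other values by at least $\gamma$, so
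$$\mathbb E\langle h,Q_1^\Pi\otimes\dots\otimes Q_d^\Pi\rangle-\langle h,Q_1\otimes\dots\otimes Q_d\rangle\ge\gamma/2.$$
By (8) and $d!\ge(d/e)^d$, some $J$ satisfies
$$\big|\mathbb E\,\theta(Q_J^\Pi)-\theta(Q_J)\big|\ge\frac\gamma{2(2e)^d}.$$

The law $Q_J^\Pi$ has the form $P_\Pi$ of Lemma 12: the map $\varphi$ chooses $s\in J$ uniformly and returns $\alpha(B)$, $\beta(B)$ or $z_s$ accordingly. Hence $R(G_{m,N},h)\ge\gamma/(5(2e)^d)$ for large $N$. Since $m$ was arbitrary, the proof is complete. ∎

The same network shows that, in degree two, the remainder in Theorem 7 reflects an error that no estimator can avoid.

**Theorem 13** *Let $R_2(D,n)$ be the supremum of $R(G,h)$ over networks with $\nu^*\ge n$ and symmetric kernels of degree two with $\operatorname{svc}(h)\le D$. If $D$ exceeds an absolute constant and $n\ge D$, then*
$$c\Big(\frac1{\sqrt n}+\frac D{n\log D}\Big)\le R_2(D,n)\le C\Big(\frac1{\sqrt n}+\frac{D\log n}n\Big).$$

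**Proof** The upper bound follows from Theorem 7 and Lemma 3. The term $1/\sqrt n$ in the lower bound follows from Lemma 11, applied to $\lceil n\rceil$ disjoint edges and the kernel $yy'$ on $\{0,1\}$.

For the other term, let $\mathcal Y$ consist of the subsets of $[0,1]$ with at most $s$ points, and let $h(y,y')=I\{y\cap y'\ne\emptyset\}$. If $r$ sets are shattered, only the at most $rs$ points of their union matter. Thus $2^r\le(rs+1)^s$, which gives $r\le Cs\log(2s)$. We may therefore take $s=\lfloor cD/\log D\rfloor$, with $1\le s\le D$.

Apply Lemma 12 with $m=\lceil2n\rceil$ and $\lambda=sm/2$. Let $\varphi(S)=S$ if $|S|\le s$, and $\varphi(S)=\emptyset$ otherwise. Independent Poisson processes are almost surely disjoint, so $\theta(P)=0$.

Now consider two conditionally independent thinnings of the same $\Pi$. The numbers of points in both, only in the first, and only in the second are independent Poisson variables. The first has mean $s/(2m)\le1/2$, and the other two have mean at most $s/2$. If the first equals one and the other two are smaller than $s$, the kernel equals one. By Markov's inequality,
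$$\mathbb E\,\theta(P_\Pi)\ge\frac s{2m}\,e^{-1/2}\cdot\frac14\ge\frac s{14m}.$$
Lemma 12 now gives the required bound. ∎

## 6. Conclusion

For symmetric kernels with finitely many values, a large fractional matching number guarantees accurate estimation exactly when the slicewise VC dimension is finite. In that case, the weights from the linear program for the mean serve every degree, and no disjoint edges are needed. The V-statistic has subgaussian deviations and, to first order, a mean squared error no larger than that for $\nu^*$ independent points. The upper bounds hold for all bounded kernels of finite slicewise dimension.

The lower bound of Theorem 2(a) on each individual network uses maps $F_e$ that vary with the edge. For homogeneous samples, we obtain the same characterization in the worst case over networks, since disjoint edges already force the rate $1/\sqrt{\nu^*}$.

Two questions remain open here. One is whether the remainder in Theorem 7 is of order $D/n$, up to logarithms, in every degree. The other is to characterize the estimable kernels with infinitely many values.
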